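# The Worst-Case Tail of a Sum under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest probability with which a sum of $k$-wise independent real random variables with prescribed marginals can reach a given threshold, up to a factor $k^{O(1)}$ and a power $1+O(1/k)$. The result holds for every $k\ge7$ and any number of summands, with no moment assumptions. To this accuracy, the worst case is obtained by planting a tilted product measure. We also give an explicit Chernoff-type bound. For bounded summands it is tight up to a polynomial in $k$, a logarithmic factor, and constant shifts of $k$ and of the threshold. As an application we find, to the same accuracy, the worst-case tail of a sum of bounded variables with given total variance.

**Keywords:** concentration inequalities, $k$-wise independence, real-rooted polynomials

## 1 Introduction

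### 1.1 Motivation

Tail bounds for $k$-wise independent sums are used throughout hashing, derandomization and cryptography. The standard ones are due to Schmidt, Siegel and Srinivasan [13] and to Bellare and Rompel [1]. Skorski [16] found the worst-case $d$-th norm of such a sum up to a constant factor, for even $d\le k$, bounded summands and a given variance.

Sharp moments do not settle the question about tails. A constant factor in the $k$-th norm becomes a factor $2^{\Theta(k)}$ in the probability, and Markov's inequality can lose even more than that (Section 1.4.3). A matching lower bound also needs a dependent distribution, which a moment calculation does not provide. We therefore study the tail directly.

> Let $\mu_1,\dots,\mu_n$ be arbitrary probability laws on $\mathbb R$. Let $W_k(t)$ be the supremum of $\Pr[S\ge t]$, where $S=\sum_iX_i$, over all $k$-wise independent $X_1,\dots,X_n$ with $X_i\sim\mu_i$. How large is $W_k(t)$, and which joint distributions come close to it?

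### 1.2 Our Contribution

This paper provides:

- a two-sided estimate of $W_k(t)$ for all marginals and all $k\ge7$, with losses that do not depend on $n$;
- an explicit analogue of the Chernoff bound, with a converse for bounded summands;
- a closed-form construction of the nearly extremal distributions.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, whose value may change from line to line. Variance is denoted by $\mathbb V$, and logarithms are natural.

#### 1.2.1 The Worst-Case Tail

Let $R>1$. Call a function $\rho$ on a probability space **$R$-admissible** if
$$0\le\rho\le R\qquad\text{and}\qquad \mathbb E\,\frac{R^2-1}{R^2-\rho}\le1 .$$
The constant $1$ is admissible, and Jensen's inequality gives $\mathbb E\rho\le1$ for every admissible $\rho$. Define
$$\Pi_k(t)=\sup_{R>1}\ \sup_{\rho_1,\dots,\rho_n}\ R^{-k}\int\mathbf 1\Big\{\sum_ix_i\ge t\Big\}\prod_i\rho_i(x_i)\,d\mu_i(x_i),$$
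where $\rho_i$ is $R$-admissible for $\mu_i$. This quantity involves only tails of fully independent sums.

**Theorem 1 (Worst-Case Tail).** *There is an absolute constant $C$ such that for all $k\ge7$, all $n$, all laws $\mu_1,\dots,\mu_n$ on $\mathbb R$ and all $t$,*
$$k^{-C}\,W_k(t)^{1+C/k}\ \le\ \Pi_k(t)\ \le\ W_k(t).$$

**Remark (Accuracy).** Theorem 1 identifies the tail exponent, including its leading constant. Indeed, $\log W_k(t)\sim\log\Pi_k(t)$ along any sequence of instances with $k\to\infty$ and $0<W_k(t)\le k^{-\omega(1)}$, whatever the relation between $n$ and $k$. The constant $C$ is large, so the first inequality says little for small $k$ or for probabilities above $k^{-C}$.

The second result is an explicit bound. For a function $g>0$ on a probability space, put
$$N_R(g)=\inf_u\Big\{(\mathbb Eu)^2+R^2\,\mathbb V[u]+R\,\mathbb E(g-u^2)_+\Big\},\tag{1}$$
where $u$ ranges over bounded real functions. For integrable $g$, the infimum is attained by clipping $\sqrt g$ to an interval (Proposition 8). Define
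$$\Psi_k(t)=\sup_{R>1}\ \inf_{\theta\ge0}\ R^{-k}e^{-\theta t}\prod_{i=1}^nN_R(e^{\theta X_i}).$$

**Theorem 2 (Chernoff Bound under Limited Independence).** *Let $k\ge1$ and $t\in\mathbb R$.*

*(a) For arbitrary marginals, $W_{k+6}(t)\lesssim k^{13}\,\Psi_k(t)$.*

*(b) If each $\mu_i$ is supported in an interval of length $2$ and $\Psi_k(t)>0$, then*
$$W_k(t-20)\gtrsim\frac{\Psi_k(t)}{\sqrt{\log(e/\Psi_k(t))}}.$$

**Remark (Interpretation).** Setting $R=1$ in (1) gives $\mathbb Eg$, and hence the classical Chernoff bound. A larger $R$ describes a distribution that misbehaves on an event of probability at most $R^{-k}$. On that event the variance of small fluctuations is inflated by $R^2$, and the probability of large values is inflated by $R$.

#### 1.2.2 Techniques

Both theorems rest on two lemmas, which hold for marginals on arbitrary measurable spaces.

**Planting a product measure.** All our lower bounds come from one construction.

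**Lemma 3 (Planting).** *If each $\rho_i$ is $R$-admissible for $\mu_i$, then there is a $k$-wise independent law $P$ with marginals $\mu_i$ such that $P\ge R^{-k}\bigotimes_i\rho_i\mu_i$ as measures.*

The density of $P$ is written down using a product of Möbius maps of the unit disc.

**Replacing the product rule.** Chernoff's method uses the identity $\mathbb E\prod_i g_i(X_i)=\prod_i\mathbb Eg_i(X_i)$, which fails under limited independence. The next lemma takes its place. For an event $E$ in the product space, let
$$\Psi_k(E)=\sup_{R>1}R^{-k}\inf\Big\{\prod_iN_R(g_i)\ :\ g_i>0,\ \prod_ig_i(x_i)\ge1\text{ for all }x\in E\Big\}.$$

**Lemma 4 (Product Majorants).** *If $k\ge1$ and $X$ is $(k+6)$-wise independent with marginals $\mu_i$, then $\Pr[X\in E]\lesssim k^{13}\,\Psi_k(E)$.*

**Remark (Proof Techniques).** We bound a product majorant by a sum of nonnegative terms, graded by how many coordinates they involve. We then deform the majorant continuously as $R$ grows. At each point of $E$, either the terms of low degree are already large at the start, or at some moment the terms of degrees $k+1,\dots,k+6$ are large. The reason is that the coefficients of a real-rooted polynomial cannot have a deep gap, even when its roots have both signs (Proposition 9).

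### 1.3 Related Work

The upper bounds in [1, 13, 16] come from even moments or from elementary symmetric polynomials. The second method was recently developed further by Saks, Srinivasan and Valieva [12]. Our test functions combine the symmetric polynomials of [13] with squares of symmetric polynomials in centered variables.

The closest lower bounds we know concern identically distributed bits. Extending Bun and Steinke [5], Derksen, Ivanov, Lee and Viola [6] constructed $k$-wise independent uniform signs with
$$\Pr[S\ge t]\ge\tfrac13k^{-3/2}\big(kn/16t^2\big)^{k/2}$$
for $k\le(n/9)^{1/3}$ and $\sqrt{kn}\le t\le n$. For even $k$ this matches the moment bound up to $2^{O(k)}$.

The event that all bits equal $1$ was studied by Benjamini, Gurel-Gurevich and Peled [2], by Peled, Yadin and Yehudayoff [10], and by Berend et al. [3]. Ramachandra and Natarajan [11] treat unequal Bernoulli marginals for $k=2$. Results on fooling halfspaces, such as [7], have additive errors polynomial in $1/k$, and so address the complementary range of large probabilities.

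Several of our tools adapt known ideas. Proposition 9 follows the capacity induction of Gurvits [9], which was designed for nonnegative coefficients. Related inequalities for roots of both signs are due to Gopalan and Yehudayoff [8] and to Tao [18]. Lemma 3 is in the spirit of Riesz products. For independent sums we use the classical tilting argument, as in [17].

### 1.4 Applications

#### 1.4.1 Bounded Summands with Constrained Variance

We return to the setting of [16]. For $v>0$, let $\mathcal W_k(v,t)$ be the supremum of $\Pr[S-\mathbb ES\ge t]$ over all $n$ and all $k$-wise independent summands with $|X_i-\mathbb EX_i|\le1$ and $\sum_i\mathbb V[X_i]\le v$. For $y\ge0$ put
$$\psi_R(y)=\begin{cases}R^2(e^{y/2}-1)^2+2(e^{y/2}-1)-y,&e^{y/2}\le1+1/R,\\ R(e^y-1)-1+1/R-y,&e^{y/2}>1+1/R,\end{cases}$$
and set
$$\Gamma_R(\theta)=\sup_{0<x\le1}\frac{\psi_R(\theta x)}{x^2},\qquad B_k(v,t)=\sup_{R>1}\inf_{\theta\ge0}R^{-k}e^{-\theta t+v\Gamma_R(\theta)}.$$
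Since $\psi_1(y)=e^y-1-y$, the value $R=1$ corresponds to Bennett's inequality.

**Corollary 5 (Bennett's Inequality under Limited Independence).** *For all $k\ge1$ and $v,t>0$,*
$$\mathcal W_{k+6}(v,t)\lesssim k^{13}B_k(v,t),\qquad \mathcal W_k(v,t-20)\gtrsim\frac{B_k(v,t)}{\sqrt{\log(e/B_k(v,t))}}.$$
*Moreover, $B_k(v,t)\le(ekv/t^2)^{k/2}$ whenever $t\ge k/2$.*

#### 1.4.2 Reduction to Identical Marginals

Skorski showed that, among symmetric summands in $[-1,1]$ with a given total variance, identically distributed ones maximize the even moments. There is a counterpart for tails that needs no symmetry.

**Corollary 6.** *$\Psi_k(t)$ does not decrease when every $\mu_i$ is replaced by $\bar\mu=\frac1n\sum_i\mu_i$.*

For centered summands in $[-1,1]$, this replacement preserves the range and the total variance. So for each fixed $n$, identical marginals are the worst case up to the losses in Theorem 2.

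#### 1.4.3 Comparison with the Moment Method

Take $v=1$, $t=k$ and $(k+6)$-wise independence. By [16], the worst-case $d$-th norm is of order $d/\log d$ when $n$ is large. Markov's inequality with these sharp moments gives nothing better than $\exp(-(1+o(1))k\log\log k)$. Corollary 5 gives $\exp(-(\frac12-o(1))k\log k)$. Thus the moment method can lose an unbounded factor in the exponent.

Table 1 compares the available two-sided estimates.

| Setting | Gap between upper and lower bounds | Source |
|---|---|---|
| Uniform signs, even $k\le(n/9)^{1/3}$, $\sqrt{kn}\le t\le n$ | $2^{O(k)}$ | [6] |
| Bernoulli$(p)$ bits, $t=n$, even $k\le\mathrm{polylog}(np(1-p))$ | $O(k)$ | [10] |
| Arbitrary marginals and threshold, $k\ge7$ | $k^{O(1)}\,W_k(t)^{-O(1/k)}$ | **Theorem 1** |

*Table 1. Estimates of the worst-case tail.*

## 2 Preliminaries

### 2.1 Standard Tools

We use three classical results.

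- **Sion's minimax theorem** [15]. Let $f$ be a real function on $\mathcal X\times\mathcal Y$, with both sets convex and $\mathcal X$ compact. If $f$ is concave and continuous in $x$, and convex and continuous in $y$, then $\max_x\inf_yf=\inf_y\max_xf$.
- **The Efron–Stein inequality** [4]. A function of independent variables satisfies $\mathbb V[f]\le\sum_i\mathbb E\,\mathbb V_i[f]$, where $\mathbb V_i$ is the variance in the $i$-th variable.
- **The Berry–Esseen theorem** [14]. The distribution function of a standardized independent sum differs from the normal one by at most $\sum_i\mathbb E|X_i-\mathbb EX_i|^3/\mathbb V[S]^{3/2}$.

**Proposition 7.** *Let $S$ be a sum of independent variables, each confined to an interval of length $2$, and let $V=\mathbb V[S]$. For $10\le L\le\infty$,*
$$\Pr[-10\le S-\mathbb ES\le L]\gtrsim\min(1,L/\sqrt V).$$

*Proof.* For $V\le25$ use Chebyshev's inequality. Otherwise let $G$ be the standard normal measure of $[-10/\sqrt V,L/\sqrt V]$. Then $G\ge4.7/\sqrt V$ and $G\gtrsim\min(1,L/\sqrt V)$. By the Berry–Esseen theorem the probability is at least $G-4/\sqrt V\ge G/7$. ∎

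### 2.2 Admissible Functions

The $R$-admissible functions form a convex, weak-$*$ compact subset of $L^\infty$. They are exactly the functions
$$\rho=\frac{1+R^2\beta}{1+\beta}=R^2-\frac{R^2-1}{1+\beta},\qquad -R^{-2}\le\beta\le R^{-1},\quad \mathbb E\beta\le0.\tag{2}$$
By (1), $N_R$ is positively homogeneous and nondecreasing in $R$. It also satisfies $N_R(1)=1$ and $\mathbb Eg\le N_R(g)\le R\,\mathbb Eg$.

**Proposition 8 (Duality).** *Let $g>0$ be integrable. Then $N_R(g)=\max_\rho\mathbb E\rho g$ over $R$-admissible $\rho$, and the maximizer is unique. It is given by (2), where $1+\beta$ is $\sqrt{g/a}$ clipped to $[1-R^{-2},1+R^{-1}]$ and $a>0$ is chosen so that $\mathbb E\beta=0$. With $\gamma=(g/a-(1+\beta)^2)_+$ we have*
$$g\le a\big((1+\beta)^2+\gamma\big),\qquad N_R(g)=a\big(1+R\,\mathbb E\gamma+R^2\,\mathbb E\beta^2\big).\tag{3}$$

*Proof.* For any admissible $\rho$, the Cauchy–Schwarz inequality gives $(\mathbb Eu)^2\le\mathbb E[u^2/(1+\beta)]$. Hence
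$$\mathbb E\rho u^2\le R^2\,\mathbb Eu^2-(R^2-1)(\mathbb Eu)^2=(\mathbb Eu)^2+R^2\,\mathbb V[u].$$
Since $0\le\rho\le R$, it follows that $\mathbb E\rho g\le N_R(g)$.

The number $a$ in the statement exists by the intermediate value theorem. For the resulting $\beta$, we have $\rho=R$ where $\gamma>0$, and $\rho=0$ where $g<a(1+\beta)^2$. Therefore
$$\mathbb E\rho g=a\,\mathbb E\big[(1+\beta)(1+R^2\beta)+R\gamma\big]=a\big(1+R^2\,\mathbb E\beta^2+R\,\mathbb E\gamma\big).$$
This equals the expression in (1) at $u=\sqrt a\,(1+\beta)$, so both choices are optimal. The maximizer is unique because $\mathbb E\rho g$ is strictly concave in $\beta$. ∎

### 2.3 Real-Rooted Polynomials

For $p(z)=\sum_le_lz^l$, with $e_l=0$ for $l<0$, write
$$\mathrm{head}_j(p)=\max_{l\le j}|e_l|,\qquad \mathrm{near}_j(p)=\max(|e_{j-1}|,|e_j|,|e_{j+1}|).$$

**Proposition 9 (No Deep Gaps).** *Let $p$ be a real polynomial with only real roots, and let $j\ge0$. If $|p(1)|>27(j+1)^2\,\mathrm{head}_j(p)$, then*
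$$\mathrm{head}_{j+1}(p)\le11(j+1)^2\,\mathrm{near}_j(p).$$

*Proof.* The case $j=0$ is trivial, so let $j\ge1$. Put $M_p(r)=\max_{|z|=r}|p(z)|$ and $\mathrm{cap}_j(p)=\inf_{r>0}M_p(r)/r^j$.

*Concavity.* For a real root $\zeta$ we have $|z-\zeta|^2=s-2\zeta\xi+\zeta^2$, where $s=|z|^2$ and $\xi=\operatorname{Re}z$. So $\log|p(z)|$ is a concave function of $(\xi,s)$ on the convex set $\{\xi^2\le s\}$. Maximizing over $\xi$ shows that
$$s\mapsto\log M_p(\sqrt s)\quad\text{is concave.}\tag{4}$$

*Differentiation.* We claim that for $j\ge2$,
$$\mathrm{cap}_j(p)\le\frac{e^{2/j}}j\,\mathrm{cap}_{j-1}(p').\tag{5}$$
We may assume that $p$ is nonconstant. Fix $r$ and let $\nu=rM_{p'}(r)/M_p(r)$. The right derivative of $M_p$ is at most $M_{p'}$, so (4) gives $M_p(r\sqrt\lambda)\le M_p(r)e^{\nu(\lambda-1)/2}$ for $\lambda\ge1$. Thus
$$\mathrm{cap}_j(p)\le\frac{M_{p'}(r)}{r^{j-1}}\cdot\nu^{-1}\lambda^{-j/2}e^{\nu(\lambda-1)/2}.$$
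If $\nu\ge j$, take $\lambda=1$. Otherwise take $\lambda=j/\nu$, so that the second factor becomes $j^{-j/2}\nu^{j/2-1}e^{(j-\nu)/2}$. This is largest at $\nu=j-2$, where it equals $(e/j)(1-2/j)^{j/2-1}\le e^{2/j}/j$. This proves (5).

Iterating (5) gives $\mathrm{cap}_j(p)\le j^2\,\mathrm{cap}_1(q)$ for $q=p^{(j-1)}/j!$. By Rolle's theorem $q$ is real-rooted or zero. Its first coefficients are $q_0=e_{j-1}/j$, $q_1=e_j$ and $q_2=(j+1)e_{j+1}/2$.

Let $D=|q_1|+\sqrt{2|q_0q_2|}$. If $q_0=0$ or $q$ is constant, then $\mathrm{cap}_1(q)\le|q_1|$. Otherwise write $q=q_0\prod_i(1+b_iz)$. Both $|\sum_ib_i|$ and $(\sum_ib_i^2)^{1/2}$ are at most $D/|q_0|$, and
$$M_q(r)\le|q_0|\exp\Big(r\Big|\sum_ib_i\Big|+\frac{r^2}2\sum_ib_i^2\Big).$$
The choice $r=|q_0|/D$ gives $\mathrm{cap}_1(q)\le e^{3/2}D$. Since $D\le(1+\sqrt2)\,\mathrm{near}_j(p)$, in all cases
$$\mathrm{cap}_j(p)\le11j^2\,\mathrm{near}_j(p).\tag{6}$$

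*Conclusion.* Let $h=\mathrm{head}_j(p)$. Cauchy's estimate gives $M_p(r)\ge hr^j$ for $r\le1$. If $|e_l|\ge h$ for some $l\ge j$, it gives the same for $r\ge1$. Then $\mathrm{cap}_j(p)\ge h$, and (6) proves the proposition.

Otherwise all coefficients are bounded by $h$, so $M_p(r)\le2h/(1-r^2)$ for $r<1$. With $\eta=1/(2j+2)$, (4) yields
$$|p(1)|\le\frac{M_p(\sqrt{1-\eta})^2}{M_p(\sqrt{1-2\eta})}\le\frac{4h}{\eta^2(1-2\eta)^{j/2}}\le16\sqrt e\,(j+1)^2h.$$
This contradicts the hypothesis. ∎

## 3 Proofs

### 3.1 Proof of Lemma 3

Write $\rho_i$ as in (2). Increasing $\beta_i$ increases $\rho_i$, so we may assume that $\mathbb E\beta_i=0$. Put $b_i=R\beta_i\in[-1/R,1]$ and
$$B_i(x_i,z)=\frac{z+b_i(x_i)}{1+b_i(x_i)z},\qquad G(x,z)=z^{k-n}\prod_iB_i(x_i,z),$$
with $B_i=1$ where $b_i=1$. Each $B_i$ is holomorphic in the unit disc, continuous on its closure, and of modulus $1$ on the circle. Since $B_i(x_i,1/R)=\rho_i(x_i)/R$, we have
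$$G(x,1/R)=R^{-k}\prod_i\rho_i(x_i).$$

Take expectations under $\mu=\bigotimes_i\mu_i$. Let $f$ be a bounded real function of at most $k$ coordinates. Each remaining coordinate contributes to $\mathbb E[fG(\cdot,z)]$ the factor $\mathbb EB_i(\cdot,z)$, which vanishes at $z=0$. There are at least $n-k$ such factors, so they cancel the pole. Hence $\mathbb E[fG(\cdot,z)]$ is holomorphic in the whole disc and continuous on its closure.

Let $\omega$ be the Poisson probability measure on the circle for the point $1/R$. Put $U(x)=\operatorname{Re}\int G(x,z)\,d\omega(z)$. Then $|U|\le1$, and Poisson's formula gives $\mathbb E[fU]=\mathbb E[fG(\cdot,1/R)]$. The measure
$$P=\big(1-U+G(\cdot,1/R)\big)\,\mu$$
therefore dominates $G(\cdot,1/R)\mu$ and integrates every such $f$ as $\mu$ does. In particular, it is a $k$-wise independent probability law with marginals $\mu_i$. ∎

### 3.2 Proof of Lemma 4

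Throughout this subsection $K=k+6$.

**Test functions.** Take numbers $\beta_i\in[-1+1/K,1]$ and $\gamma_i\ge0$. For $T\subseteq[n]$ define
$$\gamma_T=\prod_{i\in T}\gamma_i,\qquad p_T(z)=\prod_{i\notin T}(1+\beta_iz)=\sum_je_j(T)z^j,$$
and let
$$f_d=\sum_{|T|+2j=d}\gamma_T\,e_j(T)^2,\qquad H=\prod_i\big((1+\beta_i)^2+\gamma_i\big)=\sum_T\gamma_T\,p_T(1)^2.$$
The weights $\pi(T)=\gamma_Tp_T(1)^2/H$ define a random set. It contains each $i$ independently, with some probability $q_i$. Put
$$j(T)=\Big\lfloor\frac{K-2-|T|}2\Big\rfloor,\qquad \phi(T)=\min\Big(1,\frac{27K^2\,\mathrm{head}_{j(T)}(p_T)}{p_T(1)}\Big),\qquad Z=\mathbb E_\pi\phi.$$
The number $Z$ depends continuously on $(\beta,\gamma)$, and it equals $1$ when $\beta=\gamma=0$.

**Claim 10.** *If $Z\ge1/2$, then $H\lesssim K^4\sum_{d\le K}f_d$. If $Z=1/2$, then $H\lesssim K^{11}\sum_{d=k+1}^Kf_d$.*

*Proof.* The first assertion follows from $HZ^2\le H\,\mathbb E_\pi\phi^2\le(27K^2)^2\sum_{d\le K}f_d$.

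For the second, let $w(T)=\mathrm{near}_{j(T)}(p_T)/p_T(1)$, which vanishes for $|T|>K$. Since $|T|+2j(T)\in\{K-3,K-2\}$, we have
$$H\,\mathbb E_\pi w^2\le\sum_{d=k+1}^Kf_d.\tag{7}$$

Call $T$ and $T'$ neighbors if they differ in one element. Then $p_{T'}$ is $p_T$ multiplied or divided by some $1+\beta_iz$. For $l<K$, this increases $\mathrm{head}_l(p)/p(1)$ by a factor of at most $2K$. Indeed, multiplication at most doubles the head and divides $p(1)$ by at most $K$. Division multiplies the head by at most $l+1$ and divides $p(1)$ by at most $2$.

Suppose that $\phi(T)<1$. Proposition 9 gives
$$\mathrm{head}_{j(T)+1}(p_T)\le11K^2\,\mathrm{near}_{j(T)}(p_T),$$
and this also holds trivially when $j(T)<0$. Every neighbor $T'$ has $j(T')\le j(T)+1$. So with $A=594K^5$, the values of $\phi$ at $T$ and at all its neighbors are at most $Aw(T)$. It follows that for every $T$ and every neighbor $T'$,
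$$\phi(T)(1-\phi(T))\le Aw(T),\qquad(\phi(T)-\phi(T'))^2\le A^2\big(w(T)^2+w(T')^2\big).$$

In the Efron–Stein sum, the pair $\{T,T\cup\{i\}\}$ has weight $\pi(T)q_i=\pi(T\cup\{i\})(1-q_i)$. Hence
$$\mathbb V_\pi[\phi]\le A^2\,\mathbb E_\pi\Big[w(T)^2\Big(|T|+\sum_iq_i\Big)\Big].$$
Since $\phi$ vanishes for $|T|>K-2$,
$$\tfrac12\le\pi(|T|\le K-2)\le2^{K-2}\,\mathbb E_\pi2^{-|T|}\le2^{K-2}e^{-\sum_iq_i/2},$$
and so $\sum_iq_i\le2K$. Writing $y=A(\mathbb E_\pi w^2)^{1/2}$, we obtain
$$\tfrac14=Z(1-Z)=\mathbb E_\pi[\phi(1-\phi)]+\mathbb V_\pi[\phi]\le y+3Ky^2.$$
Thus $y^2\gtrsim1/K$ and $\mathbb E_\pi w^2\gtrsim K^{-11}$. Now apply (7). ∎

**Certificates.** An *$R$-certificate* consists of numbers $a_i>0$ and functions $\beta_i(x_i)$ and $\gamma_i(x_i)\ge0$ such that
$$\mathbb E\beta_i=0,\qquad|\beta_i|\le\frac1R,\qquad1+\beta_i\ge\frac1K,\qquad a_i\big(1+R\,\mathbb E\gamma_i+R^2\,\mathbb E\beta_i^2\big)\le1.$$
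It remains a certificate when $R$ is decreased. The quantities $H$, $f_d$ and $Z$ are now functions of $x$. We set
$$V=H\prod_ia_i,\qquad F_d=f_d\prod_ia_i,$$
and call $V$ the *value* of the certificate. Its *size* is $m=1+\sum_i(1-a_i)$. It is *tame* if $a_i\ge1/(8m)$ for all $i$.

Each monomial of $F_d$ involves at most $d$ coordinates. For $d\le K$, the $K$-wise independence and $\mathbb E\beta_i=0$ remove the cross terms in $e_j(T)^2$. Therefore
$$R^d\,\mathbb EF_d(X)=[r^d]\prod_i|a_i|\big(1+rR\,\mathbb E|\gamma_i|+r^2R^2\,\mathbb E|\beta_i|^2\big),\tag{8}$$
where $[r^d]$ extracts a coefficient. In particular $\sum_{d\le K}\mathbb EF_d(X)\le1$. Identity (8) also holds for complex $a_i,\beta_i,\gamma_i$ with $\mathbb E\beta_i=0$, provided that $F_d$ is defined with $|a_i|$, $|\gamma_T|$ and $|e_j(T)|^2$.

**Claim 11.** *Every $R$-certificate can be made tame at the cost of a factor $e^{-1/2}$ in its value.*

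*Proof.* Let $h$ be the number of indices with $a_i<1/4$. We may assume $h\ge1$. With $\epsilon=1/(4h)$, replace the data at these indices by
$$a_i'=\frac{a_i+\epsilon}{1+2\epsilon},\qquad\gamma_i'=\frac{a_i\gamma_i}{a_i+\epsilon}.$$
The result is a certificate because $R^2\,\mathbb E\beta_i^2\le1$. Its value is at least $(1+2\epsilon)^{-h}V\ge e^{-1/2}V$. The modified numbers lie in $[1/(4h+2),1/2]$. So the new size is at least $1+h/2$, and the certificate is tame. ∎

**Claim 12.** *Any two tame $R$-certificates are joined by a path of $R$-certificates, indexed by $\alpha\in[0,1]$ and continuous at every $x$, such that $V^\alpha\ge\min(V^0,V^1)$ and*
$$\mathbb E\sup_\alpha F_d^\alpha(X)\lesssim KR^{-d}\qquad\text{for }d\le K.$$

*Proof.* We drop the coordinate index and define
$$a=(1-\alpha)a^0+\alpha a^1,\qquad\lambda=\alpha a^1/a,\qquad\beta=(1-\lambda)\beta^0+\lambda\beta^1,$$
$$\gamma=(1-\lambda)\gamma^0+\lambda\gamma^1+\lambda(1-\lambda)(\beta^0-\beta^1)^2.$$
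Then $a((1+\beta)^2+\gamma)$ is affine in $\alpha$, so $V^\alpha\ge(V^0)^{1-\alpha}(V^1)^\alpha$. The quantity $a(1+R\,\mathbb E\gamma+R^2\,\mathbb E\beta^2)$ equals the affine interpolation of its endpoint values, minus the nonnegative term $(R^2-R)a\lambda(1-\lambda)\mathbb E(\beta^0-\beta^1)^2$. Hence this is a path of certificates.

To bound the supremum, we make the parameter complex. Let $m$ be the sum of the two sizes and let $\eta=1/(16m)$. Put $\sigma=2-a^0-a^1$, so that $\sum_i\sigma_i=m-2$. For $s=0,1$, the certificate conditions give
$$|a^1-a^0|\le\sigma,\qquad Ra^s\,\mathbb E\gamma^s\le\sigma,\qquad R^2\,\mathbb E(\beta^s)^2\le2\sigma.\tag{9}$$
The last bound uses $R^2\,\mathbb E(\beta^s)^2\le1$.

Fix $\alpha\in[0,1]$ and consider complex $\zeta$ with $|\zeta-\alpha|\le\eta$. Tameness gives $a(\alpha)\ge2\eta$. Therefore
$$\frac{a(\alpha)}2\le|a(\zeta)|\le2,\qquad|\lambda(\zeta)|\le3,\qquad|a(\zeta)\lambda'(\zeta)|=\frac{a^0a^1}{|a(\zeta)|}\le2.\tag{10}$$
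By (9) and (10), both $\|R\beta\|_2$ and $\|Ra\beta'\|_2$ are $O(\sqrt\sigma)$, and $R\,\mathbb E|(a\gamma)'|=O(\sigma)$. Here primes denote derivatives in $\zeta$. So the three functions
$$|a|,\qquad R\,\mathbb E|a\gamma|,\qquad R^2|a|\,\mathbb E|\beta|^2$$
are $O(\sigma)$-Lipschitz on this disc.

Evaluate the product in (8) at $r=1-1/K$. At the real point $\alpha$, its $i$-th factor is at most $1-(1-a_i(\alpha))/K$. At $\zeta$ it is larger by at most $O(\eta\sigma_i)$. We also have
$$r^{-d}\lesssim1,\qquad\eta\sum_i\sigma_i\le1,\qquad\sum_i(1-a_i(\alpha))\ge m\min(\alpha,1-\alpha)-1.$$
Since the product has nonnegative coefficients, these bounds give
$$\mathbb EF_d^\zeta(X)\lesssim R^{-d}\exp\big(-m\min(\alpha,1-\alpha)/K\big).\tag{11}$$

For fixed $x$, the function $F_d^\zeta(x)$ is a sum of moduli of holomorphic functions of $\zeta$, so it is subharmonic. Its supremum over $|\zeta-\alpha|\le\eta/2$ is therefore at most four times its average over $|\zeta-\alpha|\le\eta$. Cover $[0,1]$ by the smaller discs centered at the multiples of $\eta$ in $[0,1]$ and at $1$. Summing (11) over these centers gives
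$$\mathbb E\sup_\alpha F^\alpha_d(X)\lesssim R^{-d}\sum_{h\ge0}e^{-h/(16K)}\lesssim KR^{-d}.\qquad∎$$

**Completing the proof.** Fix $\delta>\Psi_k(E)$. Put $R_l=e^{l/K}$ and choose $J\ge2$ with $R_J^k\delta\ge1$.

For $1\le l<J$, there is a product majorant of $E$ with $\prod_iN_{R_l}(g_i)\le R_l^k\delta$. Apply (3) to each $g_i/N_{R_l}(g_i)$. Since $1-R_l^{-2}\ge1/K$, this gives an $R_l$-certificate. By Claim 11 we may take it tame, with
$$V\ge\frac{e^{-1/2}}{R_l^k\delta}\quad\text{on }E.$$
For $l=J$ use $a_i=1$ and $\beta_i=\gamma_i=0$, which satisfies the same bound. Join certificates $l$ and $l+1$ by Claim 12, viewing both as $R_l$-certificates. Along this segment $V\gtrsim1/(R_l^k\delta)$ on $E$. Denote its test functions by $F_d^{l,\alpha}$.

Let $x\in E$. At the end of the whole path $Z(x)=1$. So either $Z(x)\ge1/2$ at the start, or $Z(x)=1/2$ somewhere along the path. In both cases Claim 10 gives
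$$\mathbf 1_E\lesssim\delta K^4\sum_{d\le K}F_d^{1,0}+\delta K^{11}\sum_{l=1}^{J-1}R_l^k\sum_{d=k+1}^K\sup_\alpha F_d^{l,\alpha}.$$
Taking expectations and using Claim 12,
$$\Pr[X\in E]\lesssim\delta K^4+\delta K^{12}\sum_{l\ge1}R_l^{-1}\lesssim\delta K^{13}.$$
Letting $\delta$ decrease to $\Psi_k(E)$ proves the lemma. ∎

### 3.3 Proof of Theorem 2

Part (a) is Lemma 4 applied to the majorants $e^{-\theta t}\prod_ie^{\theta x_i}$.

For part (b), first consider an independent sum $S$ whose summands lie in intervals of length $2$. Let $\Lambda(\theta)=\log\mathbb Ee^{\theta S}$, and suppose that $I=\sup_{\theta\ge0}(\theta t-\Lambda(\theta))$ is finite. We claim that
$$\Pr[S\ge t-20]\gtrsim\frac{e^{-I}}{\sqrt{1+I}}.\tag{12}$$

If $\mathbb ES\ge t-10$, this follows from Proposition 7. Otherwise, since $t\le\operatorname{ess\,sup}S$, there is $\theta>0$ with $\Lambda'(\theta)=t-10$. Apply Proposition 7 with $L=10+1/\theta$ to the law tilted by $e^{\theta S}$. This gives
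$$\Pr[S\ge t-20]\gtrsim e^{\Lambda(\theta)-\theta t}\min\Big(1,\frac L{\sqrt{\Lambda''(\theta)}}\Big).$$
The exponential factor is at least $e^{-I}$. Moreover, $|\Lambda'''|\le2\Lambda''$ implies
$$I\ge\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta s\Lambda''(s)\,ds\gtrsim\min(\theta,1)^2\Lambda''(\theta)\ge\frac{\Lambda''(\theta)}{L^2}.$$
This proves (12).

Now fix $R$ for which $\Phi=\inf_\theta e^{-\theta t}\prod_iN_R(e^{\theta X_i})$ is positive. The function
$$(\rho,\theta)\mapsto\Big(e^{-\theta t}\prod_i\mathbb E\rho_ie^{\theta X_i}\Big)^{1/n}$$
is concave in $\rho$ and convex in $\theta$. By Sion's theorem and Proposition 8, there are admissible $\rho_i$ with $\inf_\theta e^{-\theta t}\prod_i\mathbb E\rho_ie^{\theta X_i}=\Phi$.

The measure $\bigotimes_i\rho_i\mu_i$ has total mass $M\le1$, and its normalization has $e^{-I}=\Phi/M$. Lemma 3 and (12) give
$$W_k(t-20)\gtrsim\frac{R^{-k}\Phi}{\sqrt{1+I}}\ge\frac{R^{-k}\Phi}{\sqrt{\log\big(e/(R^{-k}\Phi)\big)}}.$$
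Take the supremum over $R$. ∎

### 3.4 Proof of Theorem 1

Lemma 3 gives $\Pi_k(t)\le W_k(t)$. For the other inequality, fix a $k$-wise independent law with $\Pr[S\ge t]\ge\delta>0$. Set
$$k'=k-6,\qquad\varepsilon=c_0\,\delta^{1/k'},\qquad Q=k/\varepsilon,\qquad L=11\log Q.$$
Here $c_0$ is a small absolute constant, so $Q$ is as large as we need. We will prove that
$$\Pi_k(t)\ge\delta Q^{-C}.\tag{13}$$
This suffices, because $1/k'\le7/k$.

The plan is to condition on rare large values and apply Lemma 4 to the remaining summands. The rare values are chosen so that the resulting bound can be reversed by tilting.

**Step 1: Reduction.** We may assume that $n>Q^{10}$ and that all marginals are atomless. To see this, append zero summands, and add to each of the $n$ summands an independent uniform variable on $[0,\eta/n]$. The tail at $t$ does not decrease.

Averaging an admissible function over the noise preserves admissibility, by Jensen's inequality. So the new value of $\Pi_k(t)$ is at most the old value of $\Pi_k(t-\eta)$. The latter tends to $\Pi_k(t)$ as $\eta\to0$. Indeed, large $R$ contribute at most $R^{-k}$, while for bounded $R$ the densities $\prod_i\rho_i$ are uniformly bounded.

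**Step 2: Rare values.** For $\theta>0$, let $c_i(\theta)$ be the unique solution of
$$\mathbb E\,e^{-\theta(c_i-X_i)_+}=Q^{-10}.\tag{14}$$
Since the laws are atomless, $\Pr[X_i>c_i(\theta)]$ is continuous in $\theta$. It tends to $0$ as $\theta\to0$ and to $Q^{-10}$ as $\theta\to\infty$. Hence we can fix $\theta_*$ and $c_i=c_i(\theta_*)$ so that the sets $A_i=(c_i,\infty)$ satisfy $\sum_i\mu_i(A_i)=\varepsilon$.

Let $\bar X_i=\min(X_i,c_i)$. Let $h_i$ equal $1/k$ on $A_i$ and $1$ elsewhere. Define
$$\Phi_{R,T}(s)=\inf_{\theta\ge0}e^{-\theta s}\prod_{i\notin T}N_R\big(h_ie^{\theta\bar X_i}\big)\le1.$$
We write $A_T=\prod_{i\in T}A_i$ and $\mu_T=\bigotimes_{i\in T}\mu_i$.

**Step 3: Conditioning.** Split the event $\{S\ge t\}$ according to the set $T=\{i:X_i\in A_i\}$. By a union bound, $|T|\ge k'$ has probability at most $\varepsilon^{k'}$.

For a fixed set $T$ with $|T|<k'$, condition on $X_T=x_T\in A_T$ and put $s=t-\sum_{i\in T}x_i$. For almost every $x_T$, the other coordinates are $(k-|T|)$-wise independent with unchanged marginals. Consider the event that all of them avoid the sets $A_i$ and that their sum is at least $s$. It has the majorants $e^{-\theta s}\prod_{i\notin T}h_ie^{\theta\bar X_i}$. By Lemma 4, its conditional probability is at most
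$$Ck^{13}\sup_{R>1}R^{|T|-k'}\,\Phi_{R,T}(s).$$

We have $\sum_{|T|=j}\mu_T(A_T)\le\varepsilon^j/j!$. So the values $R>1/(8\varepsilon)$ contribute at most $2Ck^{13}(8\varepsilon)^{k'}$ in total. For small $c_0$, this and $\varepsilon^{k'}$ add up to at most $\delta/2$.

Round each remaining $R$ up to a power of $e^{1/k}$. This costs a factor of at most $e$ and leaves at most $Q$ values of $R$. Hence there is a single $R\in(1,1/(4\varepsilon)]$ with
$$\delta\le Q^{15}R^{-k'}\sum_{|T|<k'}R^{|T|}\int_{A_T}\Phi_{R,T}(s)\,d\mu_T.\tag{15}$$
Fix this $R$.

Call $(T,s)$ *relevant* if $\Phi_{R,T}(s)\ge\delta Q^{-16}$. Since $\sum_TR^{|T|}\mu_T(A_T)\le e^{R\varepsilon}\le2$, the relevant pairs contribute at least $\delta/2$ to the right side of (15). For such a pair, the number $I=-\log\Phi_{R,T}(s)$ satisfies
$$0\le I\le16\log Q+k\log(1/\varepsilon)\le2Q.$$

**Step 4: A short list of tilts.** For $0<\theta\le\theta_*$, let $\rho_i^\theta$ be the maximizer in Proposition 8 for $g_i=h_ie^{\theta\bar X_i}$. Put
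$$\Lambda_i(\theta)=\log N_R(g_i),\qquad Y_i=\theta\bar X_i-\Lambda_i(\theta),\qquad\nu_i^\theta=e^{Y_i}\rho_i^\theta h_i\,\mu_i,\qquad D_i(\theta)=\mathbb E_{\nu_i^\theta}Y_i.$$
Each $\nu_i^\theta$ is a probability measure, and $\mathbb E_{\nu_i^\theta}e^{-Y_i}\le1$. With $\chi(y)=e^{-y}-1+y\ge0$, this gives
$$0\le\mathbb E_{\nu_i^\theta}\chi(Y_i)\le D_i(\theta).\tag{16}$$
Also, $N_R(g_i)\ge\mathbb Eg_i$ and (14) give
$$Y_i\le-\log\mathbb E\big[h_ie^{-\theta(c_i-X_i)_+}\big]\le\log(kQ^{10})\le L.\tag{17}$$

The functions $D_i$ and their sum $D$ have three properties.

- *Each $D_i$ is continuous and nondecreasing.* By uniqueness of the maximizer and compactness, $\rho_i^\theta$ is weak-$*$ continuous in $\theta$, which gives continuity. By Proposition 8 and Jensen's inequality, $m_i(\theta)=\mathbb E_{\nu_i^\theta}\bar X_i$ is a subgradient of the convex function $\Lambda_i$. Hence $D_i=\theta m_i-\Lambda_i$ is nondecreasing.
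- *$D(0+)\le1$.* By the first inequality in (17), $D_i(0+)\le-\log\mathbb Eh_i\le2\mu_i(A_i)$.
- *$D(\theta_*)>Q^2$.* At $\theta_*$, the bound $N_R(g_i)\le R\,\mathbb Eg_i$ and (14) give $e^{Y_i}\ge Q^9$ on $A_i$. There $g_i/N_R(g_i)\ge Q^8$. The number $a$ in Proposition 8 is at most $N_R(g_i)$, so $\rho_i^{\theta_*}\ge1$ on $A_i$. Thus $\nu_i^{\theta_*}(A_i)\ge Q^8\mu_i(A_i)$, and (16) gives $D(\theta_*)\ge Q^8\varepsilon>Q^2$.

For each integer $2\le j\le Q^2$ we can therefore choose $\theta_j\in(0,\theta_*]$ with $D(\theta_j)=j$.

**Claim 13.** *For every relevant pair $(T,s)$ there is $j$ such that*
$$\Big(\bigotimes_{i\notin T}\rho_i^{\theta_j}h_i\,\mu_i\Big)\Big\{\sum_{i\notin T}\bar X_i\ge s\Big\}\ge Q^{-246}\,\Phi_{R,T}(s).$$

*Proof.* The numbers $d_j=\sum_{i\notin T}D_i(\theta_j)$ start at a value at most $2$ and increase in steps of at most $1$. By (17) they satisfy $d_j\ge j-kL$. Since $I\le2Q$, some $j$ has
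$$I+11L\le d_j\le I+11L+1.$$

Work under $\nu=\bigotimes_{i\notin T}\nu_i^{\theta_j}$. Let $Y=\sum_{i\notin T}Y_i$ and $Y'=\sum_{i\notin T}\max(Y_i,-L)$. For $u\ge0$ we have $\chi(-L-u)\ge e^L(1+u)/2$. So (16) gives
$$\nu(Y\ne Y')+\mathbb E_\nu(Y'-Y)\le2Q^2e^{-L}=2Q^{-9}.$$
Next, $y^2\le(2+L)\chi(y)$ for $y\le L$, so $\mathbb V_\nu[Y']\le(2+L)Q^2$. The summands of $Y'/L$ lie in $[-1,1]$. Proposition 7 therefore gives $\nu(|Y'-\mathbb E_\nu Y'|\le10L)\gtrsim1/Q$. Combining these estimates,
$$\nu(I\le Y\le I+22L+1)\ge Q^{-3}.$$

By the definition of $I$ we have $I\ge\theta_js-\sum_{i\notin T}\Lambda_i(\theta_j)$. So $Y\ge I$ implies $\sum_{i\notin T}\bar X_i\ge s$. The measure in the claim is $e^{-Y}\nu$, and it gives this event mass at least $Q^{-3}e^{-I-22L-1}\ge Q^{-246}e^{-I}$. ∎

**Step 5: Planting the rare values as well.** Let $\eta_i=2R\mu_i(A_i)$, so that $\sum_i\eta_i\le1/2$. Define $\tilde\rho_i^{\,j}$ to be $R$ on $A_i$ and $(1-\eta_i)\rho_i^{\theta_j}$ elsewhere.

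These functions are $R$-admissible. Indeed, $\varphi(\rho)=(R^2-1)/(R^2-\rho)$ is convex and increasing on $[0,R]$, with $\varphi(0)=1-R^{-2}$ and $\varphi(R)=1+R^{-1}$. Hence
$$\mathbb E\varphi(\tilde\rho_i^{\,j})\le1-\eta_iR^{-2}+2R^{-1}\mu_i(A_i)=1.$$

By the choice of $h_i$,
$$\tilde\rho_i^{\,j}\ge(1-\eta_i)\,\rho_i^{\theta_j}h_i+(1-1/k)\,R\,\mathbf 1_{A_i}.$$
Multiply these inequalities over $i$ and expand, letting $T$ be the set of indices that take the second term. We have $\prod_i(1-\eta_i)\ge1/2$, and $(1-1/k)^{|T|}\ge1/e$ for $|T|<k'$. Now integrate over $\{S\ge t\}$, use $X_i\ge\bar X_i$, and sum over $j$. By Claim 13 and (15),
$$\sum_j\Big(\bigotimes_i\tilde\rho_i^{\,j}\mu_i\Big)\{S\ge t\}\ \ge\ \frac{Q^{-246}}{2e}\cdot\frac\delta2\,Q^{-15}R^{k'}.$$
The left side is at most $Q^2R^k\,\Pi_k(t)$, and $R^{k-k'}\le Q^6$. This proves (13) and the theorem. ∎

### 3.5 Proofs of Corollaries 5 and 6

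**Proof of Corollary 5.** By Theorem 2, the first two inequalities follow once we show that $B_k(v,t)$ is the supremum of $\Psi_k(t)$ over all $n$ and all centered marginals on $[-1,1]$ with total variance at most $v$.

For real $y$ define
$$\psi_R(y)=\max_{-R^{-2}\le\beta\le R^{-1}}\Big\{e^y\,\frac{1+R^2\beta}{1+\beta}-1-(R^2-1)\beta-y\Big\}.$$
The optimal $1+\beta$ is $e^{y/2}$ clipped to the permitted interval. So this agrees with the earlier definition for $y\ge0$. The function $\psi_R$ is convex, and
$$e^y-1-y\ \le\ \psi_R(y)\ \le\ R^2(e^{y/2}-1)^2+2(e^{y/2}-1)-y.\tag{18}$$
For $y\le0$ the right side is at most $(1+R^2)y^2/4$, and $(1+R^2)/4$ is the limit of $\psi_R(y)/y^2$ at $0$. Hence $\psi_R(\theta x)\le\Gamma_R(\theta)x^2$ for all $x\le1$.

*Upper bound.* For a centered $X$ in $[-1,1]$, Proposition 8 and (2) give
$$N_R(e^{\theta X})\le1+\mathbb E\psi_R(\theta X)\le\exp\big(\Gamma_R(\theta)\mathbb V[X]\big).\tag{19}$$
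Thus $\Psi_k(t)\le B_k(v,t)$.

*Lower bound.* Fix $R$ and extend $\psi_R(\theta x)/x^2$ continuously to $x=0$. For a probability measure $\lambda$ on $[0,1]$, put
$$f_\lambda(\theta)=-\theta t+v\int x^{-2}\psi_R(\theta x)\,d\lambda(x).$$
By Sion's theorem, some $\lambda$ satisfies $\inf_\theta f_\lambda=\inf_\theta(-\theta t+v\Gamma_R(\theta))$.

Each $f_\lambda$ is continuous and convex, and by (18) it tends to infinity with $\theta$. So if convex functions converge to it pointwise, their infima converge to its infimum. In particular, at an arbitrarily small loss we may assume that $\lambda$ is supported away from $0$. Then $d\tau=vx^{-2}d\lambda$ is a finite measure, with total mass $|\tau|$.

Let $J$ have law $(1-|\tau|/n)\delta_0+\tau/n$, and let $X=J-\mathbb EJ$. Then $|X|\le1$ and $n\mathbb V[X]\le v$. For $x>0$, let $\beta(x)$ attain the maximum defining $\psi_R(\theta x)$. Set $\beta(0)=-\int\beta\,d\tau/(n-|\tau|)$. For large $n$ this defines an admissible $\rho$ through (2), and
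$$\mathbb E\big[\rho(J)e^{\theta X}\big]=1+\frac1n\int\psi_R(\theta x)\,d\tau(x)+O_{R,\theta,\tau}(n^{-2}).$$
Together with the first inequality in (19), this shows that the convex functions $-\theta t+n\log N_R(e^{\theta X})$ converge pointwise to $f_\lambda$. Their infima therefore converge as well. Taking the supremum over $R$ gives the lower bound.

*The closed form.* For $y\ge0$ we have $2(e^{y/2}-1)-y\le(e^{y/2}-1)^2$. So (18) gives $\Gamma_R(\theta)\le2R^2(e^{\theta/2}-1)^2$.

Let $R_0=t/\sqrt{kv}$. For $R\ge R_0$ take $\theta=0$. For $R<R_0$ take $\theta=(k/t)\log(R_0/R)$. Since $k\le2t$, Bernoulli's inequality gives $e^{\theta/2}-1\le kR_0/(2tR)$, and hence $v\Gamma_R(\theta)\le k/2$. In both cases the expression defining $B_k$ is at most $R_0^{-k}e^{k/2}=(ekv/t^2)^{k/2}$. ∎

**Proof of Corollary 6.** For fixed $u$, the expression in (1) equals
$$R^2\,\mathbb Eu^2-(R^2-1)(\mathbb Eu)^2+R\,\mathbb E(g-u^2)_+,$$
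which is concave in the underlying law. So $N_R(g)$ is concave in the law. By the inequality of arithmetic and geometric means, $\prod_iN_R(e^{\theta X_i})\le N_R(e^{\theta X})^n$ for $X\sim\bar\mu$. ∎

## 4 Conclusion

For $k\ge7$ and arbitrary marginals, the worst-case tail of a $k$-wise independent sum is attained by a planted product measure, up to a factor $k^{O(1)}$ and a power $1+O(1/k)$. For bounded summands it is described by the explicit formula $\Psi_k$, with the losses stated in Theorem 2. We have not optimized the polynomial factors or the shift from $k$ to $k+6$. Finding their true size, which matters for small $k$, is left open.

## References

1. M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.
2. I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
3. D. Berend, P. A. Ernst, A. Kontorovich and R. Kumar. Exact expressions for the maximal probability that all $k$-wise independent bits are 1. arXiv:2407.18688.
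4. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. M. Bun and T. Steinke. Weighted polynomial approximations: limits for learning and pseudorandomness. *RANDOM*, 2015.
6. H. Derksen, P. Ivanov, C. H. Lee and E. Viola. Pseudorandomness, symmetry, smoothing: II. arXiv:2407.12110.
7. I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.* 39, 2010.
8. P. Gopalan and A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomial with applications. arXiv:1402.3543.
9. L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* 15, 2008.
10. R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. arXiv:0801.0059.
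11. A. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. arXiv:2006.00516.
12. M. Saks, A. Srinivasan and R. Valieva. Concentration from product moments via an additional element of randomness. arXiv:2608.04125.
13. J. P. Schmidt, A. Siegel and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8, 1995.
14. I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics* 82, 2010.
15. M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
16. M. Skorski. Tight Chernoff-like bounds under limited independence. *APPROX/RANDOM*, 2022. arXiv:2209.01587.
17. M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31, 1995.
18. T. Tao. A Maclaurin type inequality. arXiv:2310.05328.
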